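# Almost Sure Agreement and Silence on Adaptive Discourse Sheaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the typical outcome of the joint evolution of beliefs and expressions on a discourse sheaf, without regularization and for arbitrary stubborn directions and frozen restriction maps. From almost every initial state, each edge with an adapting map reaches agreement. Total disagreement also tends to its infimum, provided no agent with one free dimension and zero stubborn value adapts opposite a frozen map. Such an agent can be trapped with positive probability.

Almost every trajectory with bounded restriction maps converges exponentially, and a cohomological condition decides which agents can then end with zero opinion. When all maps adapt, a group with zero stubborn values is the silent group with positive probability exactly when none of its subgroups has smaller Euler characteristic. If moreover all stubborn values vanish, the largest such group is silent when expressions adapt slowly enough, and nobody is silent when they adapt quickly enough.

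The proofs combine the recent non-oscillation theorem of Do, Jentzen and Kuckuck with a measure estimate that applies at degenerate global minimizers.

## 1. Introduction

An argument can end in several ways. The parties may find common ground, or find words that hide their differences, or stop holding any view. In each case an observer hears the same quiet. A model of discourse should say whether the quiet arrives, and which kind it is.

In averaging models [5], agents exchange opinions directly. The discourse sheaves of Hansen and Ghrist [11] separate a private opinion from its expression and let both evolve by gradient descent on disagreement. Bosca and Ghrist [2] added stubborn directions and frozen expression maps, and later used the same mechanism to train neural networks [3]. They show that precompact trajectories approach the set of equilibria, give a sufficient condition against vanishing opinions, and bound the drift of the slower variable using trajectory-dependent spectral gaps. Degeneration of learned sheaves is also a concern in machine learning [8]. These results do not say which equilibria are actually reached.

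We address this question for almost every initial state, with no genericity assumption on the stubborn values or frozen maps. Every edge that can adapt reaches agreement. The frozen edges do as well as they could in isolation, unless a single-issue agent is caught amplifying a vanishing opinion. A second private topic removes this trap (Theorem 4.2).

Our main results concern silence. When the restriction maps stay bounded, as they must if no edge adapts at only one end, the trajectory almost surely converges exponentially to a minimizer satisfying a cohomological condition on its silent agents. Every silent set allowed by that condition occurs with positive probability (Theorem 5.3). When all maps adapt, the condition reduces to a count of dimensions (Theorem 5.4). This gives a necessary and sufficient criterion for spurious agreement. With zero stubborn values, it also yields an exact change of outcome at a finite ratio of update rates in every network where silence has positive probability (Theorem 6.1).

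Almost sure results for gradient flows usually rest on boundedness and avoidance of strict saddles [1, 15]. Here trajectories can escape to infinity, where spurious minima may lie [13], and many limits that we must exclude are global minimizers with no unstable direction. We instead study curvature of order $1/t$ along the trajectory (Theorem 3.1). The essential outside input is the non-oscillation theorem in the preprint [7]; see also [6] for convergent analytic trajectories.

Section 2 fixes notation, and Section 3 states the curvature theorem. Sections 4, 5 and 6 treat agreement, silence and the rate ratio. Appendix A proves the curvature theorem.

## 2. Preliminaries: Joint Diffusion and Tame Trajectories

### 2.1. The Constrained Joint Dynamics

We follow [2]. Let $G=(V,E)$ be a finite graph without loops or isolated vertices. A discourse sheaf consists of Euclidean spaces $\mathcal F(v)$ and $\mathcal F(e)\neq0$, with linear maps $\mathcal F_{v\trianglelefteq e}:\mathcal F(v)\to\mathcal F(e)$. On an oriented edge $e=v\to w$, the coboundary is
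$$(\delta x)_e=\mathcal F_{w\trianglelefteq e}x_w-\mathcal F_{v\trianglelefteq e}x_v.$$

Each vertex stalk splits orthogonally as $S_v\oplus T_v$. Opinions are $x=u+y$, where $u_v\in S_v$ is fixed and $y_v\in T_v$ is free. Restricting the vertex stalks to the $T_v$ gives the sheaf of free opinions $\mathcal Q$.

A set $\mathcal I$ of incidences adapts, and the other maps are frozen. Let $V_{\mathcal I}$ be the set of vertices with an adapting incidence. We assume that each $v\in V_{\mathcal I}$ has $T_v\ne0$ or $u_v\neq0$; otherwise its maps never move and can be declared frozen. An edge is *Type A* if exactly one of its incidences adapts.

The state is $z=(y,\rho)$, where $\rho$ lists the adapting maps. With $\Psi=\frac12|\delta x|^2$, the dynamics are
$$\dot y=-\alpha\nabla_y\Psi,\qquad \dot\rho=-\beta\nabla_\rho\Psi,\qquad\alpha,\beta>0. \tag{1}$$
Norms are Euclidean or Frobenius. "Almost every" and "positive probability" refer to Lebesgue measure on initial states. Multiplying $x$ by $\sqrt{\beta/\alpha}$ and time by $\alpha$ reduces (1) to $\alpha=\beta=1$, which we assume until Section 6.

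Write $r=\delta x$. Let $R_e$ be the block of $\delta$ formed by the adapting incidences of the edge $e$, and let $x_e$ list the opinions at those incidences. Let $R_v$ be the block formed by the adapting incidences of the vertex $v$, and let $r_v$ list the discrepancies on the corresponding edges. Then
$$\dot y=-P_{\mathcal Q}\delta^Tr,\qquad \dot R_e=-r_ex_e^T,\qquad \dot R_v=-r_vx_v^T, \tag{2}$$
where $P_{\mathcal Q}$ projects onto the free opinions. Since $\Psi$ decreases, $r$ is bounded. If both incidences of $e$ adapt, then $\frac d{dt}|R_e|^2=-2|r_e|^2$. Thus only maps on Type A edges can be unbounded.

For a variation $w=(\xi,B)$ of the free opinions and the adapting blocks of $\delta$,
$$\langle\nabla^2\Psi\,w,w\rangle=|\delta\xi+Bx|^2+2\langle r,B\xi\rangle. \tag{3}$$

### 2.2. Tame Trajectories

Let $f$ be a polynomial on $\mathbb R^n$ that is bounded below. Solutions of $\dot z=-\nabla f(z)$ satisfy $\int|\dot z|^2dt<\infty$, so they exist for all $t\geq0$.

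**Theorem 2.1** (Do, Jentzen and Kuckuck [7, Theorem 1.1], polynomial case). *For every such solution, bounded or not, and every semialgebraic set $A$, the set $\{t\geq 0:z(t)\in A\}$ is a finite union of intervals and points.*

The germs at $t=\infty$ of polynomials in $z(t)$ therefore generate a Hardy field, that is, a field of germs closed under differentiation. Adjoining $t$ and taking the real closure gives another Hardy field [17], whose elements we call *tame*. They include all semialgebraic functions of $(t,z(t))$.

Throughout, a prime denotes $t\,d/dt$, the derivative in $\tau=\log t$. We use four facts.

* **(T1)** A semialgebraic condition on $(t,z(t))$ is eventually true or eventually false. Tame functions are eventually monotone and have limits in $[-\infty,\infty]$.
* **(T2)** If $g$ is tame and bounded, then $g'\to0$. If $g$ is tame and positive, then $\lim g'/g=\lim\log g/\log t$.
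* **(T3)** We have $t|\dot z|^2\to0$, and hence $|z|=o(\sqrt t)$.
* **(T4)** A bounded trajectory converges, with $|z(t)-z^\infty|=O(t^{-\kappa})$ for some $\kappa\in(0,1)$.

Facts (T2) and (T3) follow by integration from the existence of the limits. Fact (T4) is the standard consequence of the Łojasiewicz inequality [16].

## 3. Curvature Along Typical Trajectories

Consider $f=\frac12a^2b^2$. The origin is a global minimizer with zero Hessian, yet only trajectories with $a=\pm b$ converge to it. Along the nonconstant ones, the Hessian has an eigenvalue asymptotic to $-1/(2t)$. The next theorem shows that curvature of this size is always exceptional for bounded trajectories.

**Theorem 3.1** (Typical curvature). *Let $f$ be a polynomial on $\mathbb R^n$ that is bounded below, and let $\ell$ be a linear form. Along a gradient trajectory, let $M(t)=t\nabla^2f(z(t))$, with least eigenvalue $\mu_1(t)$. For almost every initial point:*

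1. *$\lim\mu_1>-\infty$.*
2. *If the trajectory is bounded, then $\lim\mu_1\geq0$.*
3. *If the trajectory is bounded and $\ell(z^\infty)=0$, then $\ell(w^\infty)=0$ whenever $w(t)\to w^\infty$ and $\limsup\langle Mw,w\rangle\le0$.*

Part 3 says that a coordinate typically cannot tend to zero unless something pushes it there. The proof is in Appendix A. The next two sections apply the theorem to test vectors built from the sheaf.

## 4. Agreement

Let $E_\varnothing$ be the set of edges with no adapting incidence. For a set $W$ of vertices with zero stubborn values, put
$$\Psi_W=\min\Big\{\tfrac12\sum_{e\in E_\varnothing}|(\delta x)_e|^2:\ x=u+y,\quad y_v=0\text{ for }v\in W\Big\}.$$
This is the energy of the sheaf Poisson problem of [2] on the frozen edges, with $W$ clamped at zero. Opinions that are nonzero throughout $V_{\mathcal I}$ are dense, and for them the adapting maps can be chosen to remove all other discrepancies. Hence $\inf\Psi=\Psi_\varnothing$.

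**Definition 4.1.** A vertex $v$ is *exposed* if $u_v=0$, $\dim T_v=1$, and $v$ is the adapting endpoint of a Type A edge.

**Theorem 4.2** (Almost sure agreement). *For almost every initial state, $r_e\to0$ on every edge with an adapting incidence. Moreover, $\Psi\to\Psi_W$ for a set $W$ of exposed vertices, each of which has $x_v\to0$ and $|R_v|\to\infty$. In particular, if no vertex is exposed, then $\Psi\to\inf\Psi$ almost surely.*

The idea is that an adapting agent who remains under pressure must have a vanishing opinion. Turning that opinion sideways then gives too much negative curvature, provided there is room to turn.

*Proof.* Take a trajectory satisfying Theorem 3.1(1). Let $W$ consist of those $v\in V_{\mathcal I}$ for which $|r_v|(1+|R_v|)$ has a nonzero, possibly infinite, limit. Fix $v\in W$. By (T3),
$$t|r_v|^2\to\infty,\qquad |x_v|=|\dot R_v|/|r_v|\to0.$$
Thus $u_v=0$ and $T_v\ne0$. Hats will denote unit vectors, and all test vectors will vary only $y_v$ and $R_v$.

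Suppose that $R_v$ is bounded, so that $|r_v|\geq c>0$ eventually. For a unit $\xi\in T_v$, formula (3) at $(a\xi,-\hat r_v\xi^T)$ is at most $Ca^2-2ca+o(1)$. A small fixed $a>0$ gives $\mu_1\to-\infty$, a contradiction. Hence $|R_v|\to\infty$, and $v$ adapts on a Type A edge.

The direction $\dot R_v/|\dot R_v|=-\hat r_v\hat x_v^T$ converges by (T1). Integrating gives
$$R_v/|R_v|+\hat r_v\hat x_v^T\to0. \tag{4}$$

Suppose that $\dim T_v\geq2$. Choose a unit vector $\xi(t)\in T_v$ orthogonal to $x_v(t)$, so that $|R_v\xi|=o(|R_v|)$ by (4). For $L>0$ and $j\in\{0,1\}$, set
$$a=\frac{L}{t|r_v|},\qquad w=\Big(a\xi,\ -\hat r_v\xi^T-ja\,\frac{(R_v\xi)x_v^T}{|x_v|^2}\Big).$$
Since $ta^2\to0$, formula (3) yields
$$\langle Mw,w\rangle=(1-j)\,ta^2|R_v\xi|^2-2L+o(1),\qquad |w|^2=1+j\,\frac{L^2|R_v\xi|^2}{t^2|\dot R_v|^2}+o(1).$$
If $t|\dot R_v|/|R_v|$ has a nonzero limit, take $j=1$. Otherwise $|R_v|=t^{o(1)}$, and we take $j=0$, noting that $ta^2|R_v\xi|^2=O(|R_v|^4/t)\to0$. In both cases $|w|\to1$ and $\langle Mw,w\rangle\to-2L$. As $L$ is arbitrary, this contradicts Theorem 3.1(1). So $v$ is exposed.

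By (2) and (4),
$$\langle\dot x_v,\hat x_v\rangle=(1+o(1))|r_v||R_v|+O(1).$$
The left side tends to zero, so $r_v\to0$. For $v\in V_{\mathcal I}\setminus W$, both $r_v$ and $R_v^Tr_v$ tend to zero by definition. This proves the first assertion.

It also shows that edges outside $E_\varnothing$ contribute $o(1)$ to $\dot y_v$ for every $v\notin W$. Since $\dot y\to0$, the gradient of the frozen-edge energy in these coordinates tends to zero, while $y_v\to0$ on $W$. For a fixed linear least-squares problem, the value tends to the minimum whenever the gradient tends to zero. Hence $\Psi\to\Psi_W$. ∎

Without exposed vertices, then, disagreement almost surely tends to zero exactly when the stubborn values extend to a section over the frozen edges. Equivalently, the obstruction class $\partial(u)$ of [2] must vanish on the graph $(V,E_\varnothing)$.

**Example 4.3** (The single-issue trap). Place a free agent $v$ between two stubborn agents with opinions $-1$ and $1$. Take scalar stalks, and freeze all maps at $1$ except the map $\rho$ from $v$ toward the second neighbor. Then
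$$2\Psi=(x_v+1)^2+(\rho x_v-1)^2,$$
which vanishes at $x_v=\rho=-1$. The set $\{x_v>0,\ \Psi<1\}$ is open and nonempty. It is forward invariant, because $\Psi=1$ when $x_v=0$. On this set $\Psi>\frac12$, so the hypothesis on exposed vertices cannot be dropped.

Now give $v$ a second free coordinate that the frozen map ignores. By Theorem 4.2, disagreement tends to zero almost surely.

## 5. Silence

### 5.1. Locked Minimizers

The *silent set* of a state is $Z=\{v\in V_{\mathcal I}:x_v=0\}$. Let $E_Z$ be the set of edges all of whose adapting endpoints lie in $Z$. It includes the frozen edges, and it consists of the edges on which changing the adapting maps has no effect. Put $G_Z=(V,E_Z)$, so that
$$H^0(G_Z;\mathcal Q)=\Big\{\xi\in\bigoplus_vT_v:\ (\delta\xi)_e=0\text{ for all }e\in E_Z\Big\}.$$

**Definition 5.1.** A global minimizer of $\Psi$ with silent set $Z$ is *locked* if every element of $H^0(G_Z;\mathcal Q)$ vanishes on $Z$. Let $\mathcal N_Z$ be the set of locked minimizers with silent set $Z$.

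At a locked minimizer, no silent agent can acquire an opinion without disturbing an edge of $E_Z$.

**Lemma 5.2** (Stability). *If $\mathcal N_Z$ is nonempty, it is a smooth manifold with an open basin of attraction. On this basin convergence is exponential, and the limit map is a $C^1$ submersion onto $\mathcal N_Z$.*

*Proof.* Let $z^*\in\mathcal N_Z$, and let $K$ be $H^0(G_Z;\mathcal Q)$ at $z^*$. Near $z^*$, consider
$$N=\{x\in x^*+K,\quad r_e=0\text{ for }e\notin E_Z\}.$$
For $e\notin E_Z$ we have $x_e\ne0$, so $r_e$ is a submersion in $R_e$. Thus $N$ is a manifold. Its points have silent set $Z$ and the same discrepancies as $z^*$, so they are minimizers.

Since $K$ vanishes on $Z$, it lies in $H^0(G_Z;\mathcal Q)$ for all values of the adapting maps. By semicontinuity of rank, equality holds near $z^*$. So the points of $N$ are locked.

At a minimizer $r$ vanishes outside $E_\varnothing$, so the second term of (3) is zero. The Hessian is therefore positive semidefinite, with kernel $\{\delta\xi+Bx=0\}=T_{z^*}N$. By the stable foliation theorem [12], trajectories starting near such a normally attracting manifold of equilibria converge to it exponentially, and the limit map is a $C^1$ submersion. In particular $\mathcal N_Z=N$ near $z^*$. The flow carries these properties to the whole basin. ∎

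**Theorem 5.3** (Classification of typical limits). *For almost every initial state whose restriction maps remain bounded, the trajectory converges exponentially to a locked minimizer. This covers almost every initial state when there is no Type A edge. Convergence to a state with silent set $Z$ has positive probability if and only if $\mathcal N_Z\neq\varnothing$.*

To prove this, we move the opinions along a section that does not vanish on $Z$, and adjust the maps to preserve every discrepancy. The resulting variation violates part 2 or part 3 of Theorem 3.1.

*Proof.* Discard the null sets of Theorem 4.2 and of Theorem 3.1, with $\ell$ ranging over the coordinates of $y$. Suppose that $\delta$ is bounded. By (T1) it converges to some $\delta^\infty$, and $\dot\delta$ is integrable. For a constant free cochain $\xi$, put $b_e=(\delta\xi)_e$. By (2),
$$\dot b_e=-\langle x_e,\xi_e\rangle r_e. \tag{5}$$

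We first show that $x$ is bounded. Otherwise $|x|\to\infty$, and $\xi=\lim x/|x|$ is a free cochain with $\delta^\infty\xi=0$. If $e$ is frozen or $\xi_e=0$, then $b_e$ is constant, hence zero. On the other edges $|x_e|\to\infty$, so $|r_e|=|\dot R_e|/|x_e|$ is integrable. Thus $\frac d{dt}\langle x,\xi\rangle=-\sum_e\langle r_e,b_e\rangle$ is integrable, contradicting $\langle x,\xi\rangle\sim|x|$.

The trajectory therefore converges. Its limit is a minimizer, because $W=\varnothing$ in Theorem 4.2. Suppose that the limit is not locked, and choose $\xi\in H^0(G_Z;\mathcal Q)$ at the limit with $\xi_v\ne0$ for some $v\in Z$.

Let $E^*$ be the set of edges on which $b_e$ is not eventually zero. For $e\in E^*$, we have $x_e\neq0$ eventually. This is clear when $e\notin E_Z$; when $e\in E_Z$, it follows from (5) and $b_e\to0$. Define $w=(\xi,B)$ by
$$B_e=-\frac{b_ex_e^T}{|x_e|^2}\quad(e\in E^*),\qquad B_e=0\quad\text{otherwise}.$$
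Then $\delta\xi+Bx=0$ for large $t$, and (3) and (5) give
$$\langle Mw,w\rangle=\sum_{e\in E^*}\frac{(|b_e|^2)'}{|x_e|^2}. \tag{6}$$

For $e\notin E_Z$, the block $B_e$ converges, and its term in (6) tends to zero by (T2). For $e\in E_Z\cap E^*$, fact (T4) gives $|b_e|=O(t^{-\kappa})$. Its term equals $|B_e|^2(\log|b_e|^2)'$, which is eventually at most $-\kappa|B_e|^2$ by (T2). With $m=\sum_{e\in E_Z}|B_e|^2$, we obtain
$$\langle Mw,w\rangle\le-\kappa m+o(1),\qquad |w|^2=m+O(1).$$
If $\lim m\in(0,\infty]$, this contradicts Theorem 3.1(2). If $m\to0$, then $w$ converges and $\limsup\langle Mw,w\rangle\le0$. Since $y_v^\infty=0$ and $\xi_v\neq0$, this contradicts Theorem 3.1(3).

So the limit is locked. Lemma 5.2 gives the rate and the converse. ∎

### 5.2. The Euler Characteristic Criterion

Suppose now that every incidence adapts. Only agents in $V_0=\{v:u_v=0\}$ can fall silent. For $A\subseteq V_0$, let
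$$\chi(A)=\sum_{v\in A}\dim T_v-\sum_{e\subseteq A}\dim\mathcal F(e),$$
the Euler characteristic of $\mathcal Q$ on the induced subgraph $G[A]$. Call $Z\subseteq V_0$ *admissible* if $\chi(Z)\le\chi(A)$ for every $A\subseteq Z$, including $A=\varnothing$.

**Theorem 5.4** (Criterion for spurious agreement). *Suppose that every incidence adapts. Then almost every trajectory converges exponentially to a state with $\delta x=0$, and the following hold.*

1. *A set is the limiting silent set with positive probability if and only if it is admissible.*
2. *Almost surely no opinion vanishes if and only if $\chi(A)>0$ for every nonempty $A\subseteq V_0$.*
3. *Almost surely, on each edge $e=\{v,w\}$, the map $\mathcal F_{v\trianglelefteq e}$ tends to zero exactly when $w$ is silent, $v$ is not, and $\dim\mathcal F(v)=1$.*

*Proof.* There are no frozen or Type A edges, so $\inf\Psi=0$ and Theorem 5.3 applies. Here $E_Z$ consists of the edges inside $Z$. A minimizer is thus locked exactly when the coboundary $D_Z$ of $\mathcal Q$ on $G[Z]$ is injective. Any choice of maps inside $Z\subseteq V_0$ extends to a minimizer with silent set $Z$: take nonzero opinions outside $Z$ and zero maps on the remaining edges.

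If $D_Z$ is injective, then each $B\subseteq Z$ satisfies
$$\sum_{v\in B}\dim T_v\le\sum_{e\subseteq Z,\ e\cap B\neq\varnothing}\dim\mathcal F(e).$$
This is the inequality $\chi(Z)\le\chi(Z\setminus B)$. Conversely, under these inequalities Hall's theorem [10] matches the basis vectors of the $T_v$ to distinct basis vectors of incident edge stalks inside $Z$. As in [9], the matching defines an injective $D_Z$. This proves part 1.

A nonempty admissible set has $\chi\le0$, and a minimal nonempty set with $\chi\le0$ is admissible. This proves part 2.

For part 3, observe that $\mathcal N_Z$ is open in a vector bundle over the opinions with silent set $Z$. The fiber is the product, over edges, of the spaces of pairs of maps with $\mathcal F_{v\trianglelefteq e}x_v=\mathcal F_{w\trianglelefteq e}x_w$. In the stated case this equation forces $\mathcal F_{v\trianglelefteq e}=0$. In every other case, $\mathcal F_{v\trianglelefteq e}=0$ defines a proper subspace of each fiber, hence a null subset of $\mathcal N_Z$. Its preimage under the submersion of Lemma 5.2 is null. ∎

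**Remark 5.5** (Relation to the conservation law). The persistence criterion of [2, 11] requires a negative eigenvalue of $\alpha R_v^TR_v-\beta x_vx_v^T$. It gives no information when $R_v$ is injective and $\beta/\alpha$ is small, whereas Theorem 5.4 holds for every choice of rates. For instance, suppose that all incidences adapt and there are no stubborn directions. If all stalks have equal dimension, silence has positive probability exactly when $G$ contains a cycle. With three-dimensional opinions and scalar discourse, it has probability zero on every simple planar graph.

## 6. Transitions in the Rate Ratio

Bosca and Ghrist ask for a sharper description of the boundary between the fast-opinion and fast-expression regimes. The silent set provides one that involves no tolerance parameter.

The function $\chi$ is submodular, so it has a largest minimizer $Z^*\subseteq V_0$, which we call the *core*. The core is admissible. It contains every admissible $Z$, because
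$$\chi(Z\cup Z^*)\le\chi(Z^*)+\chi(Z)-\chi(Z\cap Z^*)\le\chi(Z^*).$$

**Theorem 6.1** (Regimes of silence). *Suppose that every incidence adapts and $u=0$. For almost every initial state there is a compact null set $\Sigma\subset(0,\infty)$ with the following properties. For $\beta/\alpha\notin\Sigma$, the solution of (1) converges exponentially, and its limiting silent set is contained in $Z^*$ and locally constant in $\beta/\alpha$. This set equals $Z^*$ for all sufficiently small ratios and is empty for all sufficiently large ones.*

*Proof.* The union of the basins in Lemma 5.2 is open, and it has full measure by Theorem 5.3. The ratio $s^2$ corresponds to the normalized initial state $(sy_0,\rho_0)$. Let $\Sigma$ be the set of ratios for which this state lies in no basin. It is closed in $(0,\infty)$, and by Fubini's theorem it is null for almost every $(y_0,\rho_0)$. Outside $\Sigma$ the silent set is admissible and locally constant. It remains to treat extreme ratios.

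In normalized variables, $|y_v|^2-|R_v|^2$ is conserved by (2). If every component $(y_0)_v$ is nonzero, these quantities are positive for large $s$. The trajectory is then bounded, and its limit is an equilibrium with no zero opinion. Such an equilibrium has $r=0$ and is locked.

For small ratios, split the vertices into $Z^*$ and its complement, and the edges into those inside $Z^*$ and the rest. The coboundary of $\mathcal Q$ becomes
$$D=\begin{pmatrix}D_1&0\\ *&D_2\end{pmatrix}.$$
For almost all maps, $D_1$ is injective by admissibility.

Every nonempty $B\subseteq V\setminus Z^*$ has $\chi(Z^*\cup B)>\chi(Z^*)$. Hence every nonempty set of rows of $D_2$ is incident to strictly more columns than it has rows. By Hall's theorem, almost every $D_2$ remains surjective after deleting any one column, so no coordinate vanishes identically on $\ker D_2$. Thus, for almost every initial state, $D$ has locally constant rank, and the projection $\bar y$ of $y_0$ onto $\ker D$ has silent set exactly $Z^*$.

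Take $\alpha=1$ in the original variables, and argue as in [2, Section 6]. In a ball around $\rho_0$, the positive eigenvalues of $D^TD$ are at least some $\lambda>0$. Since $r=Dy$, we have $|r(t)|\le|r(0)|e^{-\lambda t}$ while $\rho$ stays in this ball. Also $|y|$ is nonincreasing. So $\rho$ moves by $O(\beta)$, and it never leaves the ball when $\beta$ is small.

The bound $|\dot y|\le Ce^{-\lambda t}$ is then uniform in $\beta$. Continuous dependence on finite time intervals gives $y^\infty\to\bar y$ as $\beta\to0$. For small $\beta$, the limit therefore has nonzero opinions outside $Z^*$, and injectivity of $D_1$ makes it a locked minimizer with silent set $Z^*$. ∎

## 7. Conclusion

Typical outcomes of joint diffusion are governed by dimensions and cohomology. Adapting edges reach agreement, and only single-issue agents can keep the network from its least disagreement. Bounded trajectories converge exponentially to locked minimizers. When every map adapts, a group can fall silent only if its internal discourse has at least as many dimensions as its free opinions.

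Three questions remain. We have not classified the rates of unbounded trajectories. Theorem 6.1 gives a transition whenever the core is nonempty, but does not bound the number of transitions. Finally, structured initial conditions, such as the constant sheaf, form null sets and need separate treatment.

## Appendix A. Proof of the Curvature Theorem

We show that exceptional trajectories separate too much to fill a set of positive measure. Invariant cones and the counting of itineraries are standard tools [4]. The difficulty is that $M$ has eigenvalues of many orders of magnitude and is uncontrolled on the segment between two trajectories.

Measure means outer Lebesgue measure, so no measurability is needed. We repeatedly use that a countable cover of a non-null set meets it in at least one non-null piece.

### A.1. Profiles

Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $M$, and put $\omega_0=\max(1,-\mu_1)$. Along a trajectory, the eigenvalues that are $O(\omega_0)$ form *level $0$*. The others are positive, and by (T1) they fall into levels $1,\dots,k$ of increasing order of growth, with comparable eigenvalues in each level.

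For $p\geq1$, let $i_p$ be the first index of level $p$, and put $\omega_p=\max(1,\mu_{i_p})$. Each $\omega_p$ is a semialgebraic function of $(t,z)$, and $\omega_p/\omega_{p-1}\to\infty$ along the trajectory.

Let $\Pi_p$ be the limit of the spectral projection onto level $p$. Let $A_p$ be the limit of that projection multiplied by $M/\omega_p$. Then $A_p\succeq\Pi_p$ for $p\geq1$. The *profile* of the trajectory consists of $k$ and the $i_p,\Pi_p,A_p$. We write $\Pi_{\le p}$ and $\Pi_{>p}$ for the corresponding sums.

For a curve $w$, let $w^{(j)}$ be its $j$th derivative in $\tau$, and put $\|w\|_p^2=\sum_{j\le p}|w^{(j)}|^2$. The central inequalities are
$$\Big|(A_p+\Pi_{>p})w^{(p)}+\Pi_{\le p}\frac{w^{(p+1)}}{\omega_p}\Big|\le\varepsilon e_p,\qquad e_p=\|w\|_p+\frac{|w^{(p+1)}|}{\omega_p},\qquad0\le p\le k. \tag{7}$$

**Lemma A.1** (Linearized solutions). *For every trajectory and $\varepsilon>0$, there is a time after which all solutions of $w'=-Mw$ satisfy (7).*

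*Proof.* Let $P(t)$ be the spectral projection onto the levels at most $p$. Put
$$U_0=MP/\omega_p+(I-P),\qquad U_1=P+\omega_pM^{-1}(I-P),$$
where the inverse is taken on the higher levels. Then $U_0w+U_1w'/\omega_p=0$, while $U_0\to A_p+\Pi_{>p}$ and $U_1\to\Pi_{\le p}$. The matrices $U_0$ and $U_1/\omega_p$ are tame and bounded, so all their derivatives tend to zero. Differentiating $p$ times gives
$$|U_0w^{(p)}+U_1w^{(p+1)}/\omega_p|\le o(1)\|w\|_p,$$
uniformly in $w$. ∎

### A.2. From Linearized Solutions to Pairs of Trajectories

**Theorem A.2** (Kurdyka and Parusiński [14]). *For each $m$ there is a constant $\Lambda$ with the following property. Every semialgebraic family of subsets of $\mathbb R^m$ is a finite union of semialgebraic families in which any two points $a,b$ of a fiber are joined, within that fiber, by a piecewise $C^1$ arc of length at most $\Lambda|a-b|$.*

**Lemma A.3** (Pairs). *Let $N$ be a non-null set of initial points, and assign numbers $\varepsilon,\sigma>0$ to each profile occurring in $N$. Then there are one such profile $\mathfrak p$, a non-null $N_1\subseteq N$ with the same $k$ and $i_p$, and constants $C,Q,T_0$ such that:*

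1. *Along trajectories from $N_1$, each $\log\omega_p$ is $Q$-Lipschitz in $\tau$ for $t\geq T_0$.*
2. *For each $t_1\geq T_0$, the set $N_1$ splits into at most $Ct_1^\sigma$ classes. The difference $w=z-\tilde z$ of two trajectories in one class satisfies (7) on $[T_0,t_1]$.*

*Here the matrices and the numbers $\varepsilon,\sigma$ are those of $\mathfrak p$, and $\omega_p$ is evaluated along $z$.*

*Proof.* Profiles form a separable metric space. Given a neighborhood of each occurring profile, countably many of these neighborhoods cover them all. We may therefore fix $\mathfrak p$ and restrict to a non-null set of trajectories whose profiles have the same indices and whose matrices are within a prescribed distance, depending on $\mathfrak p$, of those of $\mathfrak p$.

Along the flow, $z^{(j)}=Y_j(t,z)$ for polynomial maps $Y_j$, with $Y_0=z$. A solution of the linearized equation has $w^{(j)}=D_zY_j\,w$. Fix $p$, and for $t,\omega>0$ define
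$$X_{t,\omega}(z)=(Y_0,\dots,Y_p,Y_{p+1}/\omega),\qquad L(a_0,\dots,a_{p+1})=(A_p+\Pi_{>p})a_p+\Pi_{\le p}a_{p+1}.$$
Let $\Lambda$ serve in Theorem A.2 for all dimensions up to $n(n+2)$. Let $\Omega$ be the semialgebraic set of triples $(t,\omega,z)$ such that
$$|L\,DX_{t,\omega}(z)\zeta|\le\frac{\varepsilon}{2\Lambda}|DX_{t,\omega}(z)\zeta|\quad\text{for all }\zeta\in\mathbb R^n.$$
Choose the prescribed distance and a number $\theta_0\in(0,\varepsilon/2)$ small enough. By Lemma A.1, each of our trajectories then eventually satisfies $(t,s\omega_p,z(t))\in\Omega$ for all $s\in[1,1+\theta_0]$.

Apply Theorem A.2 to the images of the fibers of $\Omega$ under the embeddings $X_{t,\omega}$. This covers $\Omega$ by finitely many semialgebraic sets $\Omega^i$. If $(t,\omega,z)$ and $(t,\omega,\tilde z)$ lie in the same $\Omega^i$, integration along the connecting arc gives
$$|L(X_{t,\omega}(z)-X_{t,\omega}(\tilde z))|\le\tfrac\varepsilon2|X_{t,\omega}(z)-X_{t,\omega}(\tilde z)|.$$
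When $\omega/\omega_p\in[1,1+\theta_0]$, this implies (7) for $w=z-\tilde z$.

We next find a common value of $\omega$. For fixed $(t,z)$, the sets $\{s:(t,s\omega_p,z)\in\Omega^i\}$ have a uniformly bounded total number of endpoints. Cut $[1,1+\theta_0]$ into more open intervals than this number. At each large time, one interval $J$ lies inside one of these sets. By (T1), a fixed pair $(J,i)$ works eventually. Pass to a non-null subset sharing this pair, for each $p$.

There is $\theta>0$ such that the dilates $\omega J$ and $\tilde\omega J$ meet whenever $|\log(\omega/\tilde\omega)|\le\theta$. So it suffices that the values of each $\log\omega_p$ on the two trajectories stay within $\theta$.

By (T3) we have $1\le\omega_p\le t^{O(1)}$, so $(\log\omega_p)'$ has a finite limit by (T2). Given $\eta>0$, pass to a non-null subset with common rational numbers $q_p$ and a common $T_0$ such that the preceding conditions hold for $t\geq T_0$, the functions
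$$g_p=\log\omega_p-q_p\tau$$
are $\eta$-Lipschitz there, and their initial values are uniformly bounded. This gives part 1.

Record the integer parts of $4g_p/\theta$ at times spaced $\theta/(4\eta)$ apart in $\tau$. Trajectories with equal records have each $g_p$ within $\theta$ throughout. Consecutive entries differ by at most one, so the number of records up to $t_1$ is at most $C\,3^{4(k+1)\eta\log t_1/\theta}$. For small $\eta$ this is at most $Ct_1^\sigma$. ∎

### A.3. Invariant Cones

Fix a profile with $\Pi_0\neq0$. Let $-a$ be the least eigenvalue of $A_0$ on $\operatorname{im}\Pi_0$. Let $\Pi_-$ project onto its eigenspace there, and put $\Pi_+=\Pi_0-\Pi_-$.

**Lemma A.4** (Growth). *Given $\gamma,\sigma\in(0,1)$, there is $\varepsilon>0$, and for each $Q$ there is $\Gamma$, with the following property. On $[T,t_1]$, let the weights $\omega_p\geq1$ have $Q$-Lipschitz logarithms in $\tau$ and satisfy $\omega_p\geq\Gamma\omega_{p-1}$. Let $w$ be a smooth nonvanishing curve satisfying (7), with*
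$$|\Pi_+w|+\sum_{p=1}^k|\Pi_pw^{(p)}|<\frac\gamma3|w|\quad\text{at time }T. \tag{8}$$
*Then throughout $[T,t_1]$,*
$$|w-\Pi_-w|\le2\gamma|\Pi_-w|,\qquad(\log|\Pi_-w|)'\geq(a-\sigma)\omega_0.$$

*Proof.* Put $c=1+\max_p|A_p|$ and $K=2c+3$. Require $\varepsilon(1+K)^2\le\frac12$ and $\Gamma>2(Q+1+K)$. Projecting (7) gives
$$|\Pi_{\le p}w^{(p+1)}|\le c\,\omega_p\|w\|_p+\varepsilon|w^{(p+1)}|, \tag{9}$$
$$|\Pi_{>p}w^{(p)}|\le\varepsilon e_p,\qquad|\Pi_pw^{(p+1)}+\omega_pA_pw^{(p)}|\le\varepsilon\omega_pe_p. \tag{10}$$
We prove by descending induction on $p$ that
$$|w^{(p+1)}|\le K\omega_p\|w\|_p\quad\text{on }[T,t_1]. \tag{11}$$
For $p=k$ this follows from (9), since $\Pi_{\le k}=I$.

Assume (11) for some $p\geq1$. Write $g=w^{(p)}$ and $h=\omega_{p-1}\|w\|_{p-1}$, so that $e_p\le(1+K)(|g|+h)$. Combining (9) at $p-1$ with (10) at $p$ gives
$$|g|\le2|\Pi_pg|+(2c+1)h.$$
It thus suffices to show that $|\Pi_pg|<h$ throughout. This holds at $T$ by (8). At a first time of equality we would have $|g|\le Kh$ and $e_p\le(1+K)^2h$. Then (10) and $A_p\succeq\Pi_p$ give
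$$(\log|\Pi_pg|)'\le-\omega_p/2.$$
Meanwhile $\log h$ decreases at rate at most $Q+1+K\omega_{p-1}<\omega_p/2$. So the ratio $|\Pi_pg|/h$ cannot reach $1$ from below. This completes the induction.

Put $\varepsilon_1=\varepsilon(1+K)$. For $p=0$, inequalities (10) and (11) give
$$|\Pi_{>0}w|\le\varepsilon_1|w|,\qquad|\Pi_0w'+\omega_0A_0w|\le\varepsilon_1\omega_0|w|.$$
Let $\Delta$ be the gap between $-a$ and the next eigenvalue of $A_0$ on $\operatorname{im}\Pi_0$, with $\Delta=1$ if there is none. Require also $3\varepsilon_1\le\min(\gamma,\sigma)$ and $6\varepsilon_1<\gamma\Delta$.

By (8), the curve starts strictly inside the cone $|\Pi_+w|\le\gamma|\Pi_-w|$. Inside this cone $|w|\le3|\Pi_-w|$, and hence
$$(\log|\Pi_-w|)'\geq(a-3\varepsilon_1)\omega_0.$$
On its boundary $(\log|\Pi_+w|)'\le(a-\Delta+3\varepsilon_1/\gamma)\omega_0$, which is strictly smaller. The curve therefore stays in the cone, and both conclusions follow. ∎

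### A.4. The Measure Estimate

*Proof of Theorem 3.1.* We prove the three parts in order. Suppose that one fails on a non-null set $N$; for part 3, we may assume that part 2 holds on $N$. By (T3) and (T4), we can restrict to a non-null subset with uniform bounds for $t\geq1$:

* in case 1, $|z(t)|\le C\sqrt t$;
* in case 2, $|z(t)|\le C$;
* in case 3, $|z(t)|\le C$ and $|\ell(z(t))|\le Ct^{-\kappa}$.

In case 1 every profile has $a=1$, and in case 2 it has $0<a\le1$. In case 3, there is a curve $w(t)\to w^\infty$ with $\ell(w^\infty)\neq0$ and $\limsup\langle Mw,w\rangle\le0$. Since $\lim\mu_1\geq0$, its components along eigenvalues with positive limit tend to zero. Hence $\mu_1\to0$, $a=0$ and $w^\infty\in\operatorname{im}\Pi_-$. In particular, $\ell$ does not vanish on $\operatorname{im}\Pi_-$.

For each profile, put $d=\operatorname{rank}\Pi_-$. Choose a linear map $P:\mathbb R^n\to\mathbb R^d$ that is injective on $\operatorname{im}\Pi_-$, with first coordinate $\ell$ in case 3. Choose $\gamma\in(0,1)$ and $c>0$ so that $|Pw|\geq c|\Pi_-w|$ whenever $|w-\Pi_-w|\le2\gamma|\Pi_-w|$. Define exponents as follows.

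| Case | $\sigma$ | $\nu$ | $b$ |
|---|---|---|---|
| 1 | $1/4$ | $3/2$ | $d/2$ |
| 2 | $a/4$ | $3a/4$ | $0$ |
| 3 | $\kappa/(2n+2)$ | $-\sigma$ | $-\kappa$ |

In each case $\sigma+b-d\nu<0$, and the points $Pz(t)$ lie in a box of volume at most $Ct^b$.

Take $\varepsilon$ from Lemma A.4. Lemma A.3 now fixes a profile, a non-null subset and $Q$, and hence $\Gamma$. Restrict once more so that, after a common time $T\geq T_0$, we have $\omega_p\geq\Gamma\omega_{p-1}$, with $\omega_0\geq2$ in case 1 and $\omega_0=1$ in case 3. Then $(a-\sigma)\omega_0\geq\nu$.

Let $N_T$ be the set of positions of the remaining trajectories at time $T$. It is bounded, and it is non-null because the time-$T$ map is a diffeomorphism onto its image. The polynomial map
$$\Phi(z)=\big(\Pi_+z,\ \Pi_1Y_1(T,z),\ \dots,\ \Pi_kY_k(T,z)\big)$$
takes values in a space of dimension $n-d$ and is bounded on $N_T$.

Fix $t_1\geq T$, and let $w$ be the difference of two distinct trajectories in one class of Lemma A.3. If (8) fails, their values of $\Phi$ differ by at least a fixed multiple of $|w(T)|$. If (8) holds, Lemma A.4 gives
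$$|Pw(t_1)|\geq\frac c3\,(t_1/T)^\nu|w(T)|.$$
So on each class the map
$$z(T)\longmapsto\big(\Phi(z(T)),\ t_1^{-\nu}Pz(t_1)\big)\in\mathbb R^n$$
has a Lipschitz inverse, with constant independent of $t_1$ and of the class. Its image has measure at most $Ct_1^{b-d\nu}$.

Summing over the classes bounds the measure of $N_T$ by $Ct_1^{\sigma+b-d\nu}$. This tends to zero as $t_1\to\infty$, contradicting that $N_T$ is non-null. ∎
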